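# Online Shortest Paths Against Few-Target Mappings: Efficient Polynomial Rates If and Only If NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an algorithm that repeatedly chooses a distribution over the paths of an acyclic graph with $d$ edges. After $T$ rounds it is compared with the best mapping of its own choices onto *a few* paths. Constant mappings can be handled efficiently by classical methods. We allow the mapping to replace an arbitrary set of paths by one fixed path and leave the others alone. We prove that a polynomial-time algorithm with expected regret $\mathrm{poly}(d)\,T^{1-\alpha}$, for some constant $\alpha>0$, then exists if and only if NP = RP. The same holds for mappings whose image has at most $m$ paths, where $m$ is part of the input and the bound may be polynomial in $m$. The lower bound uses series-parallel graphs and an oblivious adversary, and it lets the algorithm play any distribution it can sample. The obstacle is purely computational: given an oracle for an offline prototype selection problem, we obtain expected one-target regret $O(d^{2/3}T^{8/9})$ on every subset of $\{0,1\}^d$.

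## 1. Introduction

Many prediction problems have exponentially many actions and can still be solved online in polynomial time. How far this extends depends on what the algorithm is compared with. In this paper, we exhibit a simple comparison class for which a polynomial number of rounds is enough but, unless NP = RP, a polynomial amount of computation is not.

Rakhlin, Abernethy and Bartlett (2007) proposed competing with the class $\Pi_m$ of mappings whose image has at most $m$ elements. They proved that the best such mapping is NP-hard to find, and argued that online prediction can get around this hardness. Their implementation rests on a random walk whose rapid mixing they observed but did not prove. They also suggested that an algorithm might benefit from the influence of its predictions on the data.

We take up these two ideas together, by letting the mapping act on the algorithm's own choices. The algorithm picks actions from a set $\mathcal{A}$, and it regrets a mapping $\pi:\mathcal{A}\to\mathcal{A}$ if it would have done better by playing $\pi(a)$ whenever it played $a$. Besides $\Pi_m$, we consider *one-target* mappings, which redirect some actions to a single action and fix the rest. Here are three settings where such comparisons arise.

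1. **Online Routing:** A router selects a path on each round. We ask whether some of the routes it used should all have been replaced by one common route.

2. **Extensive-Form Games:** A player selects a contingency plan on each round. One-target mappings include the deviations that define external and internal regret, and they are a small part of those that define swap regret and correlated equilibrium.

3. **Online Matching:** An algorithm selects a correspondence between two sets. We ask whether its choices could have been profitably clustered around $m$ prototype matchings.

There is real reason to hope that offline hardness is irrelevant here. When the actions are listed explicitly, the algorithm of Blum and Mansour (2007) competes with all mappings in polynomial time, although the best member of $\Pi_m$ is hard to find. Similarly, profile swap regret is NP-hard to compute and yet can be minimized efficiently (Arunachaleswaran et al., 2025). The usual way of transferring hardness, which presents i.i.d. samples from a hard instance, fails in our setting. Against i.i.d. costs, an algorithm that settles on one nearly optimal action has vanishing per-round regret against every mapping.

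For large structured action sets, efficient algorithms are known against constant mappings (Kalai & Vempala, 2005), linear mappings (Farina & Pipis, 2023), and classes of polynomial dimension (Zhang et al., 2025). Against all mappings, per-round regret $\epsilon$ is attainable after $(d/\epsilon)^{O(1/\epsilon)}$ rounds (Dagan et al., 2024; Peng & Rubinstein, 2024).

Two obstacles to further progress have been identified. First, an algorithm confined to a single point of a convex set must compute fixed points (Hazan & Kale, 2007). This obstacle disappears when it may play distributions (Zhang et al., 2024). Second, competing with all mappings takes superpolynomially many rounds, however much computation is allowed (Daskalakis et al., 2024; Anagnostides et al., 2026). Neither result says whether computation alone can stop an algorithm that plays distributions.

We show that it can. Our main contribution is a reduction proving that any efficient algorithm with a polynomial rate against one-target mappings, or against $\Pi_m$ with $m$ part of the input, solves NP-complete problems. We know of no earlier NP-hardness result for regret against a class of mappings in which linear optimization is easy, arbitrary distributions may be played, and a polynomial rate is statistically possible. We also prove a converse, by reducing the online problem to a variant of the offline problem of Rakhlin et al. (2007).

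## 2. Formal Setting

Let $\mathcal{A}\subseteq\{0,1\}^d$ be a nonempty set of actions. In the *path problem*, $\mathcal{A}$ consists of the incidence vectors of the source-to-sink paths in a directed acyclic graph with $d$ edges. Parallel edges are allowed.

On round $t\in[T]$, the algorithm chooses a distribution $x^t$ on $\mathcal{A}$ and draws $a^t\sim x^t$. It then observes a cost vector $c^t\in[0,1]^d$ satisfying $\langle c^t,a\rangle\le1$ for all $a\in\mathcal{A}$. Its regret against $\pi:\mathcal{A}\to\mathcal{A}$ is

$$R(\pi)=\sum_{t=1}^T\sum_{a\in\mathcal{A}}x^t(a)\,\langle c^t,\,a-\pi(a)\rangle .$$

In the notation of Rakhlin et al. (2007), the cost of assigning $a\mapsto b$ is $x^t(a)\langle c^t,b\rangle$, so the algorithm controls the weight of each row of the cost matrix. Our two comparison classes are

$$\Pi_m=\{\pi:|\mathrm{image}(\pi)|\le m\},\qquad
\Pi_*=\{\pi:\ \exists u\in\mathcal{A}\ \ \forall a\in\mathcal{A},\ \pi(a)\in\{a,u\}\}.$$

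Write $R_m$ and $R_*$ for the maximum of $R(\pi)$ over $\Pi_m$ and $\Pi_*$. Thus $R_1$ is the usual external regret, and $R_*\ge0$. For $\pi\in\Pi_m$ and $u\in\mathrm{image}(\pi)$, let $\pi_u$ send $\pi^{-1}(u)$ to $u$ and fix everything else. Then $R(\pi)=\sum_uR(\pi_u)$, so

$$R_m\le m\,R_*. \tag{1}$$

An algorithm for the path problem is given the graph, $T$ and, where relevant, $m$. We call it *efficient* if its running time is polynomial in $d$, $T$, $m$ and the bit length of the costs. It may be randomized, and may draw uniformly from finite ranges. It need not write down $x^t$. It only has to produce the sample $a^t$, whose conditional law given the algorithm's state is $x^t$.

**Theorem 2.1** *The following are equivalent.*

*(a) NP = RP.*

*(b) For some constants $C,\alpha>0$, an efficient algorithm for the path problem has $\mathbb{E}R_*\le Cd^CT^{1-\alpha}$ on every fixed sequence of rational costs.*

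*(c) For some constants $C,\alpha>0$, an efficient algorithm for the path problem has $\mathbb{E}R_m\le C(dm)^CT^{1-\alpha}$ for every $m$ and every fixed sequence of rational costs.*

*Moreover, (b) and (c) imply (a) even if they are required only for series-parallel graphs and, in (c), only for $m\le d^\nu$, where $\nu\in(0,1]$ is any constant.*

Inequality (1) shows that (b) implies (c). Section 3 proves that (a) implies (b). Section 4, which can be read independently, proves that the restricted form of (c) implies (a).

## 3. Layered Map Prediction Algorithm

The class $\Pi_*$ has at least $2^{|\mathcal{A}|-1}$ members, so the standard bound for exponential weights is of no use. The bounds of Lu et al. (2025) and Hait et al. (2025) depend on the distance of $\pi$ from the identity or from a constant mapping, and both distances can be of order $|\mathcal{A}|$. We instead keep the number of actions ever played polynomial.

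We use a deterministic oracle that, given vectors $z,v_1,v_2,\dots$ and numbers $\theta_1,\theta_2,\dots$, returns a solution of

$$\max_{u\in\mathcal{A}}\ \ \langle z,u\rangle+\sum_i\big[\theta_i-\langle v_i,u\rangle\big]_+ . \tag{2}$$

Apart from the linear term, this amounts to minimizing $\sum_i\min\{\theta_i,\langle v_i,u\rangle\}$. That is the objective of Rakhlin et al. (2007) with all prototypes but one held fixed.

The algorithm maintains layers $x_0^t,\dots,x_L^t$, each of which tries to collect the one-target regret of the previous one. Averaging over layers so that regrets telescope is an idea of Dagan et al. (2024) and Peng and Rubinstein (2024). Learning separately which target to use and when to use it follows work on long-term memory (Zheng et al., 2019).

Time is divided into epochs of length $\tau$. For layer $l$ and epoch $e$, define

$$f_{l,e}(u)=\sum_a\Big[\sum_{t\text{ in epoch }e}x_l^t(a)\langle c^t,a-u\rangle\Big]_+\ \in[0,\tau].$$

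Let $\delta_a$ denote the point mass at $a$.

---

**Algorithm 1** Layered Map Prediction (LMP)

1. Input: integers $L,\tau$ and an action $a_0$. Set $q=dL$ and $T=q^2\tau$.
2. At the start of epoch $e\in[q^2]$, for each $l\in\{0,\dots,L-1\}$ and $j\in[q^2]$:
   - Draw a fresh $z$ uniformly from $\{\tau,2\tau,\dots,q\tau\}^d$.
   - Use the oracle to find $u_{l,j}$ maximizing $\langle z,u\rangle+\sum_{e'<e}f_{l,e'}(u)$.
   - Set $p_{l,j}(a)=0$ for all $a$.
3. On round $t$, set $x_0^t=\delta_{a_0}$ and $\hat p_{l,j}=\lfloor Lp_{l,j}\rfloor/L$. For $l=0,\dots,L-1$, set
$$x_{l+1}^t=\frac1{q^2}\sum_{j}\sum_a x_l^t(a)\Big[(1-\hat p_{l,j}(a))\,\delta_a+\hat p_{l,j}(a)\,\delta_{u_{l,j}}\Big].$$
4. Predict $x^t=\frac1L\sum_{l=0}^{L-1}x_l^t$ and observe $c^t$.
5. Add $x_l^t(a)\langle c^t,a-u_{l,j}\rangle/L$ to each $p_{l,j}(a)$, and clip the result to $[0,1]$.

---

**Theorem 3.1** *Let $\mathcal{A}\subseteq\{0,1\}^d$ be any action set. With suitable $L$ and $\tau$, LMP satisfies*

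$$\mathbb{E}R_*\le40\,d^{2/3}\,T^{8/9}$$

*against any adaptive adversary. It runs in polynomial time apart from at most $T$ calls to the oracle (2).*

**Proof.** Suppose first that $T=q^2\tau$ and $\tau\ge L^3q^4$. Let $\mathrm{cost}_l\in[0,T]$ be the cumulative cost of layer $l$, and let $R_{*,l}$ be its one-target regret. We claim that for $l<L$,

$$\mathbb{E}R_{*,l}\le\mathbb{E}[\mathrm{cost}_l-\mathrm{cost}_{l+1}]+9T/L. \tag{3}$$

Fix $l$ and write $f_e,u_j,p_j$ for $f_{l,e},u_{l,j},p_{l,j}$. Since $[\cdot]_+$ is subadditive, $R_{*,l}\le\max_u\sum_ef_e(u)$. We compare this maximum with the savings of layer $l+1$ in three steps.

*Choosing a target.* This step is the perturbed leader argument (Kalai & Vempala, 2005), in its form for nonlinear objectives (Agarwal et al., 2019; Suggala & Netrapalli, 2020). Fix the realized functions $f_1,\dots,f_{q^2}$. Let $U_e(z)$ be the oracle's maximizer of $\langle z,u\rangle+\sum_{e'<e}f_{e'}(u)$, and let $\mu_e$ be its law for uniform $z$. Since $0\le\langle z,u\rangle\le dq\tau$, the be-the-leader inequality gives

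$$\sum_ef_e(U_{e+1}(z))\ge\max_u\sum_ef_e(u)-dq\tau .$$

Take a coordinate $i$ that is not constant on $\mathcal{A}$, and fix the other coordinates of $z$. The $i$th bit of $U_e(z)$ is 1 when $z_i$ exceeds a threshold, and 0 when $z_i$ is below it. The threshold is the best objective value with $u_i=0$ minus the best with $u_i=1$, omitting the term $z_iu_i$. Adding $f_e$ moves it by at most $\tau$. Hence at most two of the $q$ values of $z_i$ allow the bit to change, and $\Pr_z[U_e\ne U_{e+1}]\le2d/q$. Therefore

$$\sum_e\mathbb{E}_{u\sim\mu_e}f_e(u)\ \ge\ \max_u\sum_ef_e(u)-3dq\tau\ \ge\ R_{*,l}-3T/L. \tag{4}$$

*Sampling the targets.* Let $\mathcal{H}$ be the class of functions $u\mapsto[\theta-\langle c,u\rangle]_+$ with $\theta\in[0,1]$ and $c\in[0,1]^d$. Whatever the adversary does, $f_e/\tau$ is a convex combination of members of $\mathcal{H}$. Given the history before epoch $e$, the targets $u_1,\dots,u_{q^2}$ are i.i.d. from $\mu_e$. Let $\sigma_j$ be independent uniform signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991) give

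$$\mathbb{E}\sup_{h\in\mathcal{H}}\Big(\mathbb{E}_{\mu_e}h-\frac1{q^2}\sum_jh(u_j)\Big)
\le\frac2{q^2}\,\mathbb{E}\sup_{\theta,c}\sum_j\sigma_j\big(\theta-\langle c,u_j\rangle\big)
\le\frac{2(d+1)}q\le\frac4L .$$

So replacing each $\mu_e$ in (4) by its sample loses at most $4T/L$ in expectation.

*Using a target.* Fix an epoch $e$ and an index $j$, and put $r^t(a)=x_l^t(a)\langle c^t,a-u_j\rangle$. Then $\|r^t\|_2\le\|r^t\|_1\le1$. Step 5 is projected gradient ascent on $[0,1]^{\mathcal{A}}$, started at $0$ with step size $1/L$. By the bound of Zinkevich (2003), every $p\in[0,1]^{\mathcal{A}}$ satisfies

$$\sum_{t\text{ in epoch }e}\langle p-p_j^t,r^t\rangle\le\frac{L\|p\|_2^2}{2}+\frac{\tau}{2L}.$$

Let $p$ be the indicator of the actions with $\sum_tr^t(a)>0$, so that $\sum_t\langle p,r^t\rangle=f_e(u_j)$. Layer $l$ uses at most $1+lq^4\le Lq^4$ actions over the whole game. Thus $\|p\|_2^2\le Lq^4$, and the right side is at most $\tau/L$. Rounding $p_j$ to $\hat p_j$ loses at most another $\tau/L$. Averaging over $j$, layer $l+1$ saves at least $q^{-2}\sum_jf_e(u_j)-2\tau/L$ over layer $l$ during the epoch.

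The three steps together prove (3). Since $R_*$ is a maximum of linear functions of the predictions,

$$\mathbb{E}R_*\le\frac1L\sum_{l<L}\mathbb{E}R_{*,l}\le\frac{\mathbb{E}[\mathrm{cost}_0-\mathrm{cost}_L]+9T}{L}\le\frac{10T}L .$$

For general $T\ge d^6$, take $L=\lfloor(T/d^6)^{1/9}\rfloor$ and $\tau=\lceil T/q^2\rceil\ge L^3q^4$. Pad the game with zero costs to length $q^2\tau\le2T$. The regret is then at most $20T/L\le40d^{2/3}T^{8/9}$. For $T<d^6$ the stated bound exceeds $T$, and we simply play $a_0$.

The algorithm makes $Lq^4\le T$ oracle calls and stores only actions that it has encountered. The entries of $x_l^t$ are multiples of $(Lq^2)^{-l}$, so all numbers have polynomial length. ∎

Solving (2) by enumeration shows that per-round regret $\epsilon$ is possible, unconditionally, after $O(d^6/\epsilon^9)$ rounds.

For the path problem, (2) is an NP optimization problem. If NP = RP, then binary search and self-reduction find its lexicographically first solution in randomized polynomial time. By repetition, the probability that any call fails can be made at most $1/T$, which adds at most 1 to the expected regret. This proves that (a) implies (b) in Theorem 2.1.

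## 4. A Hard Online Problem

We now show that hard computation cannot be avoided.

**Theorem 4.1** *Fix $C\ge1$ and $\alpha,\nu\in(0,1]$. Suppose that an efficient algorithm has $\mathbb{E}R_m\le Cd^CT^{1-\alpha}$ for every series-parallel graph, every $m\le d^\nu$, and every fixed sequence of rational costs. Then NP = RP.*

The paths will be arranged in levels, and each path will carry a truth assignment. Higher levels pay more, provided that the assignment passes a random test, and their tests change more often. An algorithm can pass a test once it has seen it. In doing so, however, it reveals the current block of time, and a mapping can use this to move the path one level up. A single hidden assignment supplies the targets for all these moves. To escape, the algorithm must play assignments that pass tests it has not yet seen, and these are NP-hard to find.

Nested time scales come from the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Actions consisting of a level and a bit vector were used by Daskalakis et al. (2024). In those constructions the targets change from block to block, and the bounds are information-theoretic. Here a few targets must serve all blocks. Our amplification by products is in the spirit of hardness proofs for proper learning (Alekhnovich et al., 2008).

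### 4.1. Tests and Witnesses

We use the following theorem of Samorodnitsky and Trevisan (2000). For every integer $j\ge1$ and every $\eta>0$, each language in NP has a polynomial-time nonadaptive verifier with these properties:

- It uses logarithmically many random bits and reads $k=j^2+2j$ bits of a proof.
- For each random string, it accepts at most $2^{2j}$ of the possible answers.
- On a yes-input, some proof is accepted with probability at least $1-\eta$.
- On a no-input, every proof is accepted with probability at most $2^{-j^2}+\eta$.

Below, a *term* is a conjunction of $k$ literals, possibly with repetitions, that contains no complementary pair. Literals are counted with multiplicity.

**Lemma 4.2** *For every $\gamma>0$ there is a $k$ for which it is NP-hard to distinguish the following two cases, given a list of terms.*

*YES: some assignment $u^*$ satisfies at least a $2^{-\gamma k}$ fraction of the terms.*

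*NO: every assignment satisfies at most a $2^{-0.95k}$ fraction of the terms.*

**Proof.** Take $\eta=2^{-j^2}$, and let $\rho$ be the number of random strings. List one term for each pair of a random string and a self-consistent accepted answer. There are at most $2^{2j}\rho$ terms, and a proof accepted with probability $P$ satisfies exactly $P\rho$ of them.

If there are fewer than $\rho/2$ terms, the input is a no-input and can be rejected. Otherwise, the best satisfied fraction is at least $2^{-2j-1}$ for a yes-input and at most $2^{2-j^2}$ for a no-input. Since $k=j^2+2j$, the claim follows for large $j$. ∎

Let $F(u,Z)$ be the number of literals of $Z$ that are false under $u$. Define

$$\mathrm{score}(u)=\mathbb{E}_Z\Big[(1/4)^{F(u,Z)}(3/4)^{k-F(u,Z)}\Big],$$

where $Z$ is a uniformly random term from the list. Call $u$ a *witness* if $\mathrm{score}(u)>2^{-0.95k}$. This can be checked in polynomial time.

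A *test* is the concatenation of $r$ independent uniformly random terms, so it has $K=kr$ literals. An assignment *passes* the test if at most $K/4$ of these literals are false.

**Lemma 4.3** *A NO instance has no witness. In any instance, a fixed assignment that is not a witness passes a random test with probability at most $2^{-K/8}$.*

**Proof.** Flip each bit of $u$ independently with probability $1/4$. The result satisfies a term $Z$ with probability at least $(1/4)^{F(u,Z)}(3/4)^{k-F(u,Z)}$, because repeated literals only make this expression smaller. Hence some assignment satisfies at least a $\mathrm{score}(u)$ fraction of the terms. This proves the first claim.

Now let $F$ be the number of false literals in a random test. By independence, $(1/4)^F(3/4)^{K-F}$ has mean $\mathrm{score}(u)^r\le2^{-0.95K}$. When $F\le K/4$, this quantity is at least $\big((1/4)^{1/4}(3/4)^{3/4}\big)^K\ge2^{-0.82K}$. Markov's inequality bounds the probability of passing by $2^{-0.13K}\le2^{-K/8}$. ∎

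### 4.2. The Graph and the Costs

From $C,\alpha,\nu$ we fix the constants

$$\kappa=\lceil2/\nu\rceil,\qquad \beta=\Big\lceil\frac{(\kappa+2)C+5}{\alpha}\Big\rceil,\qquad B=2^\beta,\qquad\gamma=\frac1{25\beta B},$$

and then take $k$ from Lemma 4.2.

Given an instance on $n_0$ variables, let $D$ be the larger of $\lceil\log_2n_0\rceil$ and a sufficiently large constant. Add unused variables until there are $n=2^{\kappa D}$, and set

$$T=B^D,\qquad M=3\beta D\,2^D,\qquad m=DM+1,\qquad r=\lceil24\beta D/k\rceil .$$

All of these are polynomial in the size of the instance. The lower bound on $D$ is chosen so that

$$24\beta D\le K\le25\beta D,\qquad 2m\le4^D,\qquad 2^D\ge2(C+3).$$

In particular, an assignment that is not a witness passes a random test with probability at most $2^{-3\beta D}=T^{-3}$.

**The graph.** The source and sink are joined by one direct edge $\bot$ and by $DM$ internally disjoint chains. The chains are indexed by a *level* $\ell\in[D]$ and a *branch* $h\in[M]$. Each chain consists of $n$ consecutive pairs of parallel edges, and the choice in the $i$th pair represents the value of variable $i$. A path is therefore either $\bot$, which we assign level 0, or a triple $(\ell,h,u)$ with $u\in\{0,1\}^n$. The graph is series-parallel, and

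$$d=2DMn+1\le2^{(\kappa+2)D},\qquad m\le4^D\le n^\nu\le d^\nu. \tag{5}$$

**The costs.** For $0\le\ell\le D$, split $[T]$ into $B^\ell$ consecutive intervals of equal length, called the *blocks of level $\ell$*. Each block of level $\ell<D$ consists of $B$ blocks of level $\ell+1$, its *children*. Blocks of level $D$ are single rounds.

Before play begins, draw an independent test $Z(\ell,h,I)$ for every chain $(\ell,h)$ and every block $I$ of level $\ell$. Define penalties

$$b_\ell=(D+1)\,4^{D+1-\ell},\qquad \ell=1,\dots,D+1 .$$

On round $t$, with $I$ the block of level $\ell$ that contains $t$, define rewards

$$g^t(\bot)=0,\qquad g^t(\ell,h,u)=\ell-b_\ell\,\frac{F(u,Z(\ell,h,I))}{K}.$$

The cost of a path $a$ is $(D-g^t(a))/W$, where $W=16^D$. All rewards lie in $[-b_1,D]$, and $D+b_1\le W-1$, so path costs lie in $[0,1]$.

These path costs come from nonnegative edge costs. The direct edge costs $D/W$. In chain $(\ell,h)$, each literal of the current test adds $b_\ell/(KW)$ to the edge that falsifies it. Both edges of the chain's first pair receive an additional $(D-\ell)/W$.

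### 4.3. A Mapping with a Small Image

Suppose that the instance is a YES instance, with assignment $u^*$. A branch $h$ *covers* a block $I$ of level $\ell<D$ if $u^*$ satisfies every literal of $Z(\ell+1,h,J)$ for all $B$ children $J$ of $I$.

This happens with probability at least $2^{-\gamma KB}\ge2^{-D}$, independently for different $h$. A given block is therefore uncovered with probability at most $(1-2^{-D})^M\le T^{-3}$. There are at most $T$ blocks of level less than $D$. Hence the event $\mathcal{E}$ that all of them are covered satisfies

$$\Pr[\mathcal{E}]\ge1-T^{-2}. \tag{6}$$

Call a path $(\ell,h,u)$ *lucky on round $t$* if $u$ passes $Z(\ell,h,I)$ for some block $I$ of level $\ell$ whose first round is $t$ or later. The path $\bot$ is never lucky.

**Lemma 4.4** *On the event $\mathcal{E}$, there is a mapping $\pi\in\Pi_m$ such that*

$$g^t(\pi(a))\ge g^t(a)+1$$

*for every round $t$ and every path $a$ that is not lucky on round $t$.*

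**Proof.** We give each path of level less than $D$ a *home* block of the same level. The home of $\bot$ is $[T]$. The home of $(\ell,h,u)$ is the last block $I$ for which $u$ passes $Z(\ell,h,I)$, or an arbitrary block of level $\ell$ if there is none.

For a path $a$ of level $\ell<D$, choose a branch $h'$ that covers its home and set $\pi(a)=(\ell+1,h',u^*)$. For a path of level $D$, set $\pi(a)=\bot$. The image of $\pi$ has at most $DM+1=m$ elements.

For $a=\bot$, we have $g^t(\pi(a))=1$ on every round, as required. Now let $a=(\ell,h,u)$ be a path that is not lucky on round $t$, and let $I$ be the block of level $\ell$ containing $t$.

Suppose first that $u$ passes $Z(\ell,h,I)$. Since $a$ is not lucky, $I$ began before round $t$, so $\ell<D$. For the same reason, $u$ passes no later test of its chain, so $I$ is the home of $a$. The branch of $\pi(a)$ covers $I$, and thus

$$g^t(\pi(a))=\ell+1\ge g^t(a)+1 .$$

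Suppose instead that $u$ fails $Z(\ell,h,I)$. Then

$$g^t(a)\le\ell-b_\ell/4=\ell-b_{\ell+1}.$$

If $\ell<D$, every path of level $\ell+1$ has reward at least $\ell+1-b_{\ell+1}$ on every round. If $\ell=D$, then $g^t(\pi(a))=0=D+1-b_{D+1}$. In both cases the gain is at least 1. ∎

### 4.4. Extracting a Witness

We can now prove Theorem 4.1. Run the assumed algorithm on the graph and costs of Section 4.2, and check whether any sampled path $a^t$ carries a witness. This takes polynomial time and does not use $u^*$. By Lemma 4.3, it never succeeds on a NO instance.

Consider a YES instance. Let $w_t$ be the probability that $a^t$ carries a witness, and let

$$\Lambda=\sum_{t=1}^Tx^t\big(\{a:\ a\text{ is lucky on round }t\}\big).$$

The distribution $x^t$ depends only on the algorithm's coins and on $c^1,\dots,c^{t-1}$. It is therefore independent of the tests of all blocks that begin on round $t$ or later. Each chain has at most $T$ tests, so a fixed path without a witness is lucky with probability at most $T\cdot T^{-3}$. It follows that

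$$\mathbb{E}\Lambda\le\sum_tw_t+\frac1T. \tag{7}$$

On $\mathcal{E}$, the mapping of Lemma 4.4 gains reward at least 1 on paths that are not lucky, and at least $1-W$ on the others. Dividing by $W$ gives $R_m\ge T/W-\Lambda$. Outside $\mathcal{E}$, we still have $R_m\ge-T\ge T/W-\Lambda-2T$. By (6) and (7),

$$\mathbb{E}R_m\ge\frac TW-\sum_tw_t-\frac3T. \tag{8}$$

The costs were drawn before play, so the algorithm's guarantee applies conditionally on them. By (5) and the choice of $\beta$,

$$\mathbb{E}R_m\le C\,2^{(\kappa+2)CD-\alpha\beta D}\,T\le C\,2^{-5D}\,T. \tag{9}$$

Combining (8) and (9), and using $T^{-2}\le2^{-5D}$,

$$\frac1T\sum_tw_t\ \ge\ 2^{-4D}-(C+3)\,2^{-5D}\ \ge\ 2^{-4D-1}.$$

One run therefore finds a witness with probability at least $2^{-4D-1}$. Repeat it independently $2^{4D+1}$ times, which is a polynomial number of runs, and accept if a witness appears. This procedure accepts YES instances with probability at least $1-1/e$ and never accepts NO instances. By Lemma 4.2, NP = RP. ∎

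For $m\le d$, the bound in part (c) of Theorem 2.1 has the form assumed in Theorem 4.1, with a larger constant $C$. This completes the proof of Theorem 2.1.

The argument remains valid if the algorithm is given the list of terms. Hardness thus persists when the distribution of the entire cost sequence is known in advance.

## 5. Applications

We now carry the lower bound to other settings. In each, a *polynomial rate* means expected regret at most $T^{1-\alpha}$ times a fixed polynomial in the input size, for some constant $\alpha>0$.

### 5.1. Extensive-Form Games

Consider the following zero-sum game of perfect information. The player either quits or chooses one of several subgames. In a subgame, chance announces a uniform index $i\in[n]$ and the player answers with a bit. Finally, whether or not the player has quit, the opponent chooses the player's cost from $\{0,1\}$.

The player's reduced pure strategies are exactly the paths of Section 4.2, with one subgame per chain. Any edge cost vector $c$, scaled by $1/n$, is produced by a behavioral strategy of the opponent. After an answer, the opponent charges 1 with probability equal to the cost of the corresponding edge. After a quit, it charges 1 with probability $c(\bot)/n$. The factor $n\le d$ is absorbed by the polynomial in Theorem 4.1, and (1) gives the following.

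**Corollary 5.1** *Unless NP = RP, no polynomial-time algorithm has a polynomial rate against one-target mappings in all two-player zero-sum games of perfect information with chance moves. This holds even if the opponent's behavioral strategies are fixed before play and each is revealed after its round.*

These games can be solved by backward induction, so the difficulty lies entirely in controlling regret against an arbitrary opponent.

### 5.2. Matchings and Fractional Predictions

**Corollary 5.2** *Unless NP = RP, no polynomial-time algorithm has a polynomial rate against one-target mappings when the actions are (i) the perfect matchings of a bipartite multigraph, or (ii) the unit flows of a series-parallel graph.*

**Proof.** For (i), split each internal vertex $v$ of our graph into $v^+$ and $v^-$, joined by an edge of cost zero. Keep only the $+$ copy of the source and the $-$ copy of the sink. Replace each arc $(v,w)$ by an edge $v^+w^-$ of the same cost. Since the graph is acyclic, perfect matchings correspond bijectively to paths, with equal costs.

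For (ii), suppose that the algorithm samples a flow $y$ from a distribution $X^t$. Draw a path by walking from the source with probabilities proportional to the flow. The law $P_y$ of this path has mean $y$. For any mapping $\pi$ of paths with image $S$, the resulting path algorithm has

$$R(\pi)=\sum_y\sum_aP_y(a)\sum_tX^t(y)\langle c^t,y-\pi(a)\rangle
\le\sum_y\max_{u\in S}\sum_tX^t(y)\langle c^t,y-u\rangle .$$

The right side is at most $|S|$ times the one-target regret of the flow algorithm, so Theorem 4.1 applies. ∎

## 6. Conclusions

Online methods sometimes compete with a benchmark that is hard to compute, and an algorithm whose own predictions shape the benchmark seems especially well placed to do so. For mappings of paths onto a few targets, we have shown that this freedom does not remove the hardness. A polynomial number of rounds always suffices, and polynomial time suffices exactly when NP = RP. In particular, unless NP = RP, the $(d/\epsilon)^{O(1/\epsilon)}$ rounds used by efficient swap regret algorithms cannot be reduced to $\mathrm{poly}(d,1/\epsilon)$, even when the mapping has a single target.

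Several questions remain. Our lower bound for $\Pi_m$ lets $m$ grow with $d$, and it leaves open a constant image size such as $m=2$. It does not cover the hypercube, which is the case of a single chain. It concerns regret against an adversary, and it does not show that the corresponding equilibria are hard to compute. Finally, we have not tried to optimize the exponent $8/9$ in Theorem 3.1.
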